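# A Short Proof of Adaptive Lexicographic Optimality in Multi-Class M/GI/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stable multi-class $M/GI/1$ queue, the performance ratio of a class is its average response time divided by a given target. Bhattacharya, Georgiadis, Tsoucas and Viniotis studied the non-preemptive policy that ranks the classes before each busy period by their current ratios, worst first. Assuming finite fourth moments of the service times, they proved that the ratios converge almost surely to the achievable vector whose non-increasing rearrangement is lexicographically smallest. We give a short proof that needs only finite second moments. The strong law of large numbers reduces the claim to one about a sequence in a polytope, and an elementary comparison shows that the worst limit point of this sequence is the best point of the polytope. The proof uses no Liapunov function, no stochastic approximation and no polymatroid theory.

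**Keywords:** Priority queues, Adaptive scheduling, Lexicographic optimization, Sample path analysis.

## 1 Introduction

Customers of $N$ classes share the server of a stable $M/GI/1$ queue. Each class $i\in\mathcal N:=\{1,\dots,N\}$ has a target $g_i>0$, and its performance ratio is its long-run average response time divided by $g_i$. A fair scheduler should make the largest ratio as small as possible, then the second largest, and so on. Let $\Pi$ be the set of non-idling, non-preemptive and non-anticipative policies. Such a policy may use the observed past and independent randomization. It may not use future arrivals or the service times of customers whose service has not begun.

Bhattacharya, Georgiadis, Tsoucas and Viniotis [2] solved this problem with a policy that knows none of the statistical parameters. The system is empty at time $T_0=0$. Let $T_n$ be the end of the $n$th busy period, and call $(T_{n-1},T_n]$ the $n$th *cycle*. Let $\eta_i(t)$ be the number of class $i$ customers present at time $t$, and let $A_{ni}$ be one plus the number of class $i$ customers served by time $T_n$. Define the indices

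$$\theta_{ni}:=\frac{1}{A_{ni}g_i}\int_0^{T_n}\eta_i(t)\,dt,\qquad i\in\mathcal N. \tag{1}$$

Throughout cycle $n+1$, their policy $\pi$ uses a priority order $\sigma_n$ that lists the classes by non-increasing $\theta_{ni}$. Ties are broken by any rule that depends only on the past. The main theorem of [2], Theorem 3.1 there, states that if the service times have finite fourth moments, then

$$\lim_{n\to\infty}\theta_n=\theta^*\quad\text{a.s.}, \tag{2}$$

where $\theta^*$ is the lexicographically optimal vector of ratios.

The purpose of this paper is a short proof of (2), valid as soon as the service times have finite second moments. The proof is in Section 3 and has two steps. First, the strong law of large numbers lets us replace $\theta_n$ by the average $x_n$ of the mean performance vectors of the orders used so far. Second, we take the lexicographically *worst* limit point $z$ of $\{x_n\}$. Near $z$ the policy favors the classes that fare worst at $z$, so their weighted total cannot increase. If the sequence kept leaving a neighborhood of $z$, its points of re-entry would accumulate at a point even worse than $z$. Hence it converges to $z$, and the same comparison shows that $z$ is optimal.

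Beyond the strong law, the proof takes from the literature only the regenerative structure of the queue and Cobham's formula for fixed priorities. Existence and uniqueness of $\theta^*$ come out of the argument. In Section 4 we recover, again with second moments, the result of [2] that $\pi$ is optimal even against policies in $\Pi$ whose averages do not converge. We obtain no rate of convergence, and we do not treat the finite time limits or the constant gain policy of Sections 5 and 6 of [2].

We turn to earlier work. The proof in [2] writes (1) as a stochastic recursion and derives a drift inequality for a quadratic Liapunov function from Fujishige's optimality conditions [7]. It then applies the Robbins–Siegmund theorem after a truncation by four families of events. These events are controlled with the help of the law of the iterated logarithm and the sample path conservation law of [8]. The sequel [1] treats separable objectives and Bernoulli feedback, again by stochastic approximation. Its convergence results allow increments with infinite conditional second moments, so we claim no priority for weakening the moment assumption. Li and Neely [13] analyze related busy period policies by quadratic Liapunov drift.

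The closest deterministic work is that of Harb, Quanrud and Chekuri [9]. They simplify the convergence proofs of several greedy algorithms for lexicographically optimal bases by viewing them as Frank–Wolfe iterations. That route needs Fujishige's identification of the optimum with a minimum-norm point, Edmonds' greedy theorem, and a quadratic estimate similar to the one in Blackwell's approachability theorem [3]. In return it gives rates. Here a single comparison, Lemma 2.2, takes the place of all three.

Several of our ingredients are borrowed. Lemma 2.2 is the easy half of Fujishige's criterion [7], stated without reference to a polytope. Sampling in advance, as in Lemma 3.1, is customary for bandit problems [12]. Last exit arguments are familiar in stochastic approximation [11], and Ma and Makowski [14] used direct sample path arguments to steer one average with two policies. The step that we have not seen elsewhere is the application of the comparison to the worst limit point.

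As for notation, $\|\cdot\|$ is the maximum norm and $\psi(x)$ is the vector of coordinates of $x\in\mathbb R^N$ in non-increasing order. We write $a\prec b$ if $a\ne b$ and $a_k<b_k$ at the first index $k$ where the two vectors differ. The symbol $\preceq$ also allows equality.

## 2 Problem formulation

This section describes the feasible polytope, states the optimization problem and proves the comparison lemma.

The classes arrive in independent Poisson streams of rates $\lambda_i>0$. Service times are independent of each other and of the arrivals. Those of class $i$ have a common distribution with mean $1/\mu_i>0$ and second moment $b_i$. Put $\rho_i:=\lambda_i/\mu_i$ and $\rho(S):=\sum_{i\in S}\rho_i$. Our standing assumption is the following.

**(A.1)** $\rho(\mathcal N)<1$, and $b_i<\infty$ for every $i\in\mathcal N$.

Let $W_0:=\frac12\sum_i\lambda_ib_i$. For $S\subseteq\mathcal N$ and $x\in\mathbb R^N$ set

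$$F(S):=\frac{W_0\,\rho(S)}{1-\rho(S)}+\sum_{i\in S}\frac{\rho_i}{\mu_i},\qquad x[S]:=\sum_{i\in S}\rho_ig_ix_i,$$

and define

$$\mathcal A_0:=\{x\in\mathbb R^N_+:\ x[S]\ge F(S)\text{ for all }S\subseteq\mathcal N\},\qquad \mathcal A:=\{x\in\mathcal A_0:\ x[\mathcal N]=F(\mathcal N)\}.$$

The set $\mathcal A$ is convex and compact.

Suppose that one priority order $\sigma$ is used at all times, and let $\alpha_i$ be the total load of the classes ahead of class $i$. Cobham's formula ([5]; see [10, Vol. 2, Section 3.6]) states that the long-run average response time of class $i$ is a.s. equal to

$$R_i^\sigma=\frac1{\mu_i}+\frac{W_0}{(1-\alpha_i)(1-\alpha_i-\rho_i)}. \tag{3}$$

Write $v^\sigma:=(R_i^\sigma/g_i)_{i\in\mathcal N}$. The next lemma is the classical conservation law [6].

**Lemma 2.1.** *For every order $\sigma$ we have $v^\sigma\in\mathcal A$. If $S$ is an initial segment of $\sigma$, then $v^\sigma[S]=F(S)$.*

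**Proof.** By (3),

$$v^\sigma[S]-\sum_{i\in S}\frac{\rho_i}{\mu_i}=W_0\sum_{i\in S}\int_{\alpha_i}^{\alpha_i+\rho_i}\frac{du}{(1-u)^2}.$$

The intervals of integration lie in $[0,1)$, do not overlap, and have total length $\rho(S)$. The integrand is increasing, so the sum of the integrals is at least the integral over $[0,\rho(S)]$, which is $\rho(S)/(1-\rho(S))$. Equality holds when $S$ is an initial segment, in particular when $S=\mathcal N$. □

In [2], $F(S)$ is the value of $\sum_{i\in S}\rho_iR_i$ when $S$ has priority. By Lemma 2.1 this agrees with our definition. Thus $\mathcal A$ is the achievable region of [2] with its $i$th coordinate divided by $g_i$, and the problem posed there reads as follows.

**Problem (P):** Find a policy in $\Pi$ whose performance ratios exist a.s. and form a vector $\theta^*\in\mathcal A$ with $\psi(\theta^*)\preceq\psi(y)$ for all $y\in\mathcal A$.

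A *leading set* of $z\in\mathbb R^N$ is a set of the form $\{i:z_i\ge c\}$ with $c\in\mathbb R$.

**Lemma 2.2.** *Let $y,z\in\mathbb R^N$ be distinct. If $y[U]\ge z[U]$ for every leading set $U$ of $z$, then $\psi(z)\prec\psi(y)$.*

**Proof.** Let $c:=\max\{z_i:y_i\ne z_i\}$ and $U:=\{i:z_i\ge c\}$. The two vectors differ on $U$ and $y[U]\ge z[U]$, so $y_j>z_j$ for some $j\in U$. By the choice of $c$ we have $z_j=c$, and $y_i=z_i$ whenever $z_i>c$. So if $z$ has $m$ coordinates above $c$, then $y$ has these same coordinates and at least one more above $c$. Hence $\psi_k(y)\ge\psi_k(z)$ for $k\le m$, and $\psi_{m+1}(y)>c=\psi_{m+1}(z)$. □

## 3 Optimality of policy $\pi$

We first note why (2) settles Problem (P). The workload process is the same under all policies in $\Pi$, and the cycle lengths are i.i.d. with a finite mean $\tau$. Since $A_{ni}-1$ counts the class $i$ arrivals up to $T_n$, the strong law gives

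$$A_{ni}/n\to\lambda_i\tau\quad\text{a.s.} \tag{4}$$

Let $R_i(k)$ be the response time of the $k$th customer of class $i$. The integral in (1) is the sum of the first $A_{ni}-1$ of these, so

$$A_{ni}\theta_{ni}\le\frac1{g_i}\sum_{k=1}^mR_i(k)\le A_{n+1,i}\theta_{n+1,i}\qquad\text{for }A_{ni}-1\le m\le A_{n+1,i}-1, \tag{5}$$

with equality on the left when $m=A_{ni}-1$. By (4) and (5), under any policy in $\Pi$ the sequences $\theta_{ni}$ and $(mg_i)^{-1}\sum_{k\le m}R_i(k)$ a.s. have the same upper limit and the same lower limit. The following theorem therefore shows that $\pi$ solves Problem (P).

**Theorem 3.1.** *Assume (A.1). There is a point $\theta^*\in\mathcal A$ such that*

$$\psi(\theta^*)\prec\psi(y)\quad\text{for all }y\in\mathcal A_0\setminus\{\theta^*\}, \tag{6}$$

*and under policy $\pi$ we have $\theta_n\to\theta^*$ a.s.*

Put $v_n:=v^{\sigma_n}$ and

$$x_n:=\frac1n\sum_{k=0}^{n-1}v_k. \tag{7}$$

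By Lemma 2.1 and convexity, $x_n\in\mathcal A$. The next lemma is the only probabilistic step.

**Lemma 3.1.** *Under policy $\pi$ we have $\theta_n-x_n\to0$ a.s.*

**Proof.** Write

$$J_{ni}:=\frac1{\lambda_i\tau g_i}\int_{T_{n-1}}^{T_n}\eta_i(t)\,dt,\qquad\text{so that}\qquad \theta_{ni}=\frac{n\lambda_i\tau}{A_{ni}}\cdot\frac1n\sum_{k=1}^nJ_{ki}. \tag{8}$$

If one order $\sigma$ is used at all times, the vectors $J_n$ are i.i.d. and non-negative, and $\theta_n\to v^\sigma$. By (4), (8) and the strong law, their mean is $v^\sigma$.

Under $\pi$, given the history up to $T_n$, cycle $n+1$ is distributed as a cycle run under the fixed order $\sigma_n$. We may therefore construct the process as follows without changing its law. For each of the $N!$ orders $\sigma$, independently, sample an infinite list of i.i.d. cycles run under $\sigma$. Whenever $\pi$ selects $\sigma$, use the first unused cycle on that list.

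Let $D^\sigma(m)$ be the sum of $J-v^\sigma$ over the first $m$ cycles on list $\sigma$. By the strong law, a.s. $D^\sigma(m)=o(m)$ for every $\sigma$. The first $n$ cycles use at most $n$ entries of each list, so

$$\Big\|\sum_{k=1}^nJ_k-nx_n\Big\|\le\sum_\sigma\max_{m\le n}\|D^\sigma(m)\|=o(n).$$

Since $\{x_n\}$ is bounded, the lemma follows from (4) and (8). □

**Proof of Theorem 3.1.** Fix a sample path on which $\theta_n-x_n\to0$. By (7),

$$x_{n+1}-x_n=\frac{v_n-x_n}{n+1}\longrightarrow0. \tag{9}$$

The limit points of $\{x_n\}$ form a non-empty compact subset of $\mathcal A$. Maximizing the continuous functions $\psi_1,\dots,\psi_N$ in turn, choose a limit point $z$ for which $\psi(z)$ is lexicographically *largest*.

Let $\epsilon>0$ be so small that $z_i>z_j$ implies $z_i>z_j+4\epsilon$, and let $B:=\{x:\|x-z\|\le\epsilon\}$. If $n$ is large and $x_n\in B$, then $\|\theta_n-z\|\le2\epsilon$, so $z_i>z_j$ implies $\theta_{ni}>\theta_{nj}$. Every leading set $U$ of $z$ is then an initial segment of $\sigma_n$. Lemma 2.1 and (9) give, for all large $n$ with $x_n\in B$,

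$$v_n[U]=F(U)\le x_n[U],\qquad\text{and hence}\qquad x_{n+1}[U]\le x_n[U]. \tag{10}$$

Suppose that $x_n\notin B$ for infinitely many $n$. Take $n_k\to\infty$ with $x_{n_k}\to z$, and let $m_k$ be the last index before $n_k$ with $x_{m_k}\notin B$. Then $m_k\to\infty$, and after passing to a subsequence, $x_{m_k}\to y$ for some $y\ne z$. By (9), also $x_{m_k+1}\to y$. For large $k$, (10) applies to all $n$ with $m_k<n<n_k$, so $x_{m_k+1}[U]\ge x_{n_k}[U]$. In the limit, $y[U]\ge z[U]$ for every leading set $U$ of $z$. Lemma 2.2 gives $\psi(z)\prec\psi(y)$, which contradicts the choice of $z$.

Hence $x_n\in B$ for all large $n$. As $\epsilon$ may be arbitrarily small, $x_n\to z$, and so $\theta_n\to z$.

Moreover, (10) now gives $v_n[U]=F(U)$ for all large $n$. Averaging, we get $z[U]=F(U)$ for every leading set $U$ of $z$. Any $y\in\mathcal A_0\setminus\{z\}$ thus satisfies $y[U]\ge z[U]$ for these sets, and $\psi(z)\prec\psi(y)$ by Lemma 2.2. So $\theta^*:=z$ satisfies (6). At most one point of $\mathcal A$ can do so, and therefore $z$ does not depend on the sample path. □

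**Remark 3.1.** Lemma 3.1 is unaffected if non-negative constants are added to the integral and to $A_{ni}$ in (1). The theorem therefore also holds when the indices are started from arbitrary non-negative values.

## 4 A generalization

Sample means need not converge under a general policy in $\Pi$. As in [2], we compare such a policy $u$ with $\pi$ through the vector $\bar\theta^u$ defined by

$$\bar\theta^u_i:=\limsup_{m\to\infty}\frac1{mg_i}\sum_{k=1}^mR_i(k),\qquad i\in\mathcal N,$$

where the response times are those under $u$. By Section 3, $\bar\theta^\pi=\theta^*$ a.s.

**Theorem 4.1.** *Assume (A.1). For every $u\in\Pi$ we have $\psi(\theta^*)\preceq\psi(\bar\theta^u)$ a.s.*

In [2] this is deduced from the conservation law of [8]. We prove the version that we need by a variant of the usual mean value argument. Fix $u\in\Pi$, define $\theta_n$ and $J_n$ by (1) and (8), and let $\mathcal F_n$ be the history up to $T_n$. Put

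$$v_n:=E[J_{n+1}\mid\mathcal F_n]$$

and define $x_n$ by (7). For $u=\pi$ this agrees with the earlier notation.

Let $L_n$ be the length of the $n$th busy period and $K_n$ the number of customers served in it. The pairs $(L_n,K_n)$ are i.i.d., do not depend on $u$, and have finite second moments under (A.1) [10, Vol. 1, Sections 5.8–5.9]. The pair $(L_{n+1},K_{n+1})$ is independent of $\mathcal F_n$.

**Lemma 4.1.** *Almost surely $v_n\in\mathcal A$. Moreover, $v_n[S]=F(S)$ a.s. on any event in $\mathcal F_n$ on which $u$ gives $S$ priority over $\mathcal N\setminus S$ throughout cycle $n+1$.*

**Proof.** In this proof, sums over customers and integrals over time refer to cycle $n+1$, and $E$ is expectation given $\mathcal F_n$. Customer $k$ has class $c_k$, arrival time $t_k$, service time $s_k$ and waiting time $w_k$.

We use the compensation formula for marked Poisson processes [4, Chapter VIII]. Let $H\ge0$ be a left-continuous process adapted to the arrivals, their classes and service times, and the randomization of the policy. If $f\ge0$ has mean $\bar f_i$ under the service distribution of class $i$, then

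$$E\sum_{k:\,c_k=i}f(s_k)H(t_k)=\lambda_i\bar f_i\;E\int H(t)\,dt. \tag{11}$$

Fix $S\subseteq\mathcal N$ and call $k$ an $S$-customer if $c_k\in S$. Let $r(t)$ be the remaining time of the service in progress, with $r(t)=0$ when the server is idle. Let $q(t)$ be the total service time of the $S$-customers who are waiting. Then

$$X:=\sum_{k:\,c_k\in S}s_kw_k=\int q(t)\,dt\le L_{n+1}^2,\qquad E\int r(t)\,dt=\tfrac12E\sum_ks_k^2=\tau W_0,$$

where the last equality is (11) with $H=1$.

The wait $w_k$ equals $r(t_k-)$ plus the service times of the other customers who enter service while $k$ waits. Take two $S$-customers $j,k$ such that the later one finds the earlier one waiting. Exactly one of them enters service while the other waits, and this contributes $s_js_k$ to $X$. Therefore

$$X\ge\sum_{k:\,c_k\in S}s_k\big(r(t_k-)+q(t_k-)\big). \tag{12}$$

The omitted terms come from customers outside $S$ who enter service while an $S$-customer waits. Hence equality holds if $S$ has priority.

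By (11) and (12), $EX\ge\rho(S)(\tau W_0+EX)$. Since $EX<\infty$, it follows that

$$EX\ge\frac{\tau W_0\,\rho(S)}{1-\rho(S)}.$$

Now consider the $l$th class $i$ arrival after $T_n$. Since $u$ is non-anticipative, neither its waiting time nor its membership in cycle $n+1$ depends on its own service time. We may therefore replace each factor $s_k$ in $EX$ by $1/\mu_{c_k}$. Using (11) once more,

$$\tau\,v_n[S]=E\sum_{k:\,c_k\in S}\frac{w_k+s_k}{\mu_{c_k}}=EX+\tau\sum_{i\in S}\frac{\rho_i}{\mu_i}\ge\tau F(S).$$

Equality holds when it holds in (12), which is always the case for $S=\mathcal N$. □

**Lemma 4.2.** *Under policy $u$ we have $\theta_n-x_n\to0$ a.s.*

**Proof.** Fix $i$. We have $0\le J_{ni}\le Z_n:=L_nK_n/(\lambda_i\tau g_i)$, and the $Z_n$ are i.i.d. and integrable. For $M>0$ write

$$J_{ni}=\min(J_{ni},M)+(J_{ni}-M)^+.$$

The first term, less its conditional mean given $\mathcal F_{n-1}$, is a bounded martingale difference. Its averages tend to zero a.s. by the strong law for such sequences. The second term lies between $0$ and $(Z_n-M)^+$. Its conditional means, and the upper limit of its averages, are therefore at most $E(Z_1-M)^+$. Consequently

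$$\limsup_{n\to\infty}\Big|\frac1n\sum_{k=1}^nJ_{ki}-x_{ni}\Big|\le E(Z_1-M)^+\quad\text{a.s.}$$

Let $M\to\infty$ through the integers. Since $\{x_n\}$ is bounded by Lemma 4.1, the claim follows from (4) and (8). □

**Proof of Theorem 4.1.** By (4), (5) and Lemma 4.2, a.s. $\bar\theta^u_i=\limsup_nx_{ni}$ for every $i$. By Lemma 4.1, $x_n\in\mathcal A$. Hence $\bar\theta^u$ is finite and $\bar\theta^u[S]\ge\limsup_nx_n[S]\ge F(S)$ for all $S$. Thus $\bar\theta^u\in\mathcal A_0$, and (6) applies. □

**Remark 4.1.** Lemmas 4.1 and 4.2 do not use Cobham's formula, and they can replace Lemmas 2.1 and 3.1 in the proof of Theorem 3.1. That proof uses only the fact that the leading sets of $\theta_n$ have priority in cycle $n+1$. Under (A.1), (2) therefore holds for every policy in $\Pi$ with this property, however it shares the server among classes with equal indices. This recovers the extension noted in [2, Remark 3.1].
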